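# Rotational Exclusion: How Small-Step Label-Noise SGD Hands a Wide Normalized Layer to Its Slowest Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Under SGD, weight decay gives a scale-invariant neuron the equilibrium rotation rate $\theta=\sqrt{2\eta\lambda}$. Kosson, Messmer and Jaggi observed that a network with unequal rotation rates performs like a narrower one, even after tuning, and left the reason open. We prove that neurons with unequal rates compete and that the slowest win.

Consider a smooth network of any depth whose last hidden layer has nondegenerate scale-invariant neurons with normalized outputs and randomly assigned rates. Train it from an interpolating point by SGD with label noise. In the limit of small steps and then large width, and while the feature kernel stays nonsingular, the share of the layer's output carried by neurons of rate $\theta$ is reweighted by exactly $\exp(-\theta^2k)$ after $k$ steps. In a linear two-branch model, in the same limit and the long run, an imbalance of factor $\gamma$ multiplies the number of examples needed to learn by about $\gamma^2$.

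We also give a counterpart at finite width and step size, without label noise. For weight-normalized two-layer ReLU networks on sufficiently many spherical inputs, trained on the absolute loss with small batches, capped steps and slow gains, the training error bounds the rotation-weighted $\ell_1$ norm of the gains on time average.

## 1 Introduction

Normalization makes the output of a neuron independent of the length of its weight vector, so decaying that vector has no direct effect on the function (van Laarhoven, 2017). Weight decay acts through the dynamics instead. Under SGD with learning rate $\eta$ and decay $\lambda$, the length settles where the neuron turns by about $\theta=\sqrt{2\eta\lambda}$ per step (Wan et al., 2021).

Kosson et al. (2024) call this state ***rotational equilibrium***. They argue that several standard methods work because they give all neurons the same rate, a property they call ***balanced rotation***. Their most direct evidence comes from a ResNet-18 in which they changed the rate of half of the neurons by a factor of three. Accuracy fell to that of a network of half the width, and retuning did not restore it. They report that the cause is unclear, and doubt that a benefit of balance can be proved.

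Reading $\theta$ as an effective learning rate does not explain this. It suggests that some neurons learn sooner than others, a difference that longer training should erase. We show that longer training can amplify it.

Gradient noise makes a rotating neuron perturb the output in proportion to its gain, and SGD responds by moving gain to the neurons that perturb the output less. The gains end up proportional to the squared weight norms. So the norm, which is invisible in the forward pass, determines how much a neuron is used. We call the resulting loss of the faster neurons ***rotational exclusion***.

Appendix A discusses earlier work and the tools we borrow. Our contributions are:

- **An exact exclusion law (§3).** We treat a wide, output-normalized last hidden layer under small-step label-noise SGD near interpolation. While its kernel is nonsingular, the share of each rate is reweighted by $\exp(-\theta^2k)$, whatever the data and the rest of the network. We also give a condition under which this holds for all time.
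- **A sharp cost of imbalance (§4).** In a linear model with a $d$-dimensional signal branch and a memorizing branch, in the same limit, balanced rates learn from $d+1$ examples. If the signal branch is $\gamma$ times faster, the network eventually loses the signal entirely when $n-1<\gamma^2(d-1)$.
- **A rotation budget (§5).** For two-layer ReLU networks on spherical inputs, with absolute loss, capped steps and slow gains, we bound the time average of $\sum_i\theta_i|a_i|$ by the training error. This holds at every width and from every initialization.

## 2 Preliminaries

**Rotation Rates:** Neuron $i$ has a weight vector $w_i$, a direction $u_i=w_i/\|w_i\|$, a gain $a_i$ and its own decay $\lambda_i$. Gains are never decayed. The ***rate*** of the neuron is $\theta_i=\sqrt{2\eta\lambda_i}$. "Faster" and "slower" always refer to this prescribed equilibrium value.

**The Network:** In §3 and §4 we consider

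$$f(x)=\sum_{i=1}^m a_i\,h(u_i,\zeta;x)+f_0(\zeta;x).\tag{1}$$

The vector $\zeta\in\mathbb R^D$ collects all other parameters, such as lower layers and skip connections, and may be empty. Directions lie in a space $\mathbb U$, which is a unit sphere or a finite disjoint union of unit spheres, one per type of neuron.

Write $h(u,\zeta),f_0(\zeta),y\in\mathbb R^n$ for the values on the $n$ training examples. Gradients in $u$ are taken along the sphere. We assume:

- **(H1)** $h$ and $f_0$ are smooth in $(u,\zeta)$, and $\|h(u,\zeta)\|^2=n$.
- **(H2)** $\nabla_uh(u,\zeta)\ne0$ everywhere, and for each $\zeta$ the vectors $h(u,\zeta)$, $u\in\mathbb U$, span $\mathbb R^n$.

(H1) says that activations are normalized with the statistics of the training set.

For example, let $h$ be $\varphi(\langle u,x\rangle)$ divided by its root mean square, where $\varphi$ is the softplus. Take $3\le n<d$ linearly independent inputs in $\mathbb R^d$. Then $\nabla_uh=0$ would force the inputs into a plane. Also, the vector $(\langle u,x_j\rangle)_j$ fills an open set and $\varphi'>0$, so the features span. Hence (H2) holds.

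**Training:** Each step draws $B$ examples uniformly with replacement and adds fresh independent noise $\pm\sigma$ to their labels, with $\sigma>0$. It then takes an SGD step on half the mean squared error.

The parameters $w_i$ and $\zeta$ have learning rate $\eta$, and the gains have learning rate $\kappa\eta$ for any fixed $\kappa>0$. The decays are $\lambda_i=\eta\ell_i$ for $w_i$ and $\eta\ell_0$ for $\zeta$, with $\ell_0>0$. This scaling keeps the equilibrium norms fixed as $\eta\to0$. We measure time by $t=\eta^2k$, so that $\theta_i^2k=2\ell_it$.

**Initialization:** The pairs $(u_i,\ell_i)$ are i.i.d. The law of $u_i$ has full support, and $\ell_i$ lies in a compact subset of $(0,\infty)$. We set $\|w_i\|^2=q_0/m$ for any $q_0>0$ and fix any initial $\zeta$.

The gains are arbitrary, provided that with probability tending to one the network interpolates and $\max_i|a_i|\le M_0/m$ for a constant $M_0$. The least-norm interpolating gains qualify, because $\mathbb E[hh^\top]\succ0$.

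**The Limit:** We write $X\rightsquigarrow X_\infty$ if, for all $\varepsilon>0$,

$$\lim_{m\to\infty}\limsup_{\eta\to0}\Pr(|X-X_\infty|>\varepsilon)=0.$$

## 3 Analysis

The limiting dynamics, derived in (7) below, exist up to a time $T_*\in(0,\infty]$. This is the first time at which the feature kernel of the layer becomes singular.

**Theorem 1 (Exclusion law).** *In the setting of §2, suppose that $\ell_i$ is independent of the initial direction $u_i$. For a Borel set $\mathcal G$, let*

$$\pi_{\mathcal G}(t)=\frac{\mathbb E\big[e^{-2\ell t}\,\mathbf 1\{\ell\in\mathcal G\}\big]}{\mathbb E\big[e^{-2\ell t}\big]}.\tag{2}$$

*(a) For every $0<t<T_*$ and every input $x$, at step $k=\lfloor t/\eta^2\rfloor$,*

$$\sum_{i:\,\ell_i\in\mathcal G}|a_i|-\pi_{\mathcal G}(t)\sum_i|a_i|\rightsquigarrow0,$$

$$\sum_{i:\,\ell_i\in\mathcal G}a_ih(u_i,\zeta;x)-\pi_{\mathcal G}(t)\sum_ia_ih(u_i,\zeta;x)\rightsquigarrow0.$$

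*(b) The limit of $\sum_i|a_i|$ is bounded by a constant independent of $t$.*

*(c) Let $J$ be the Jacobian of the training outputs with respect to $\zeta$. If $JJ^\top\succeq cI$ along the limiting dynamics for some $c>0$, then $T_*=\infty$. In particular, $T_*=\infty$ if the inputs are linearly independent and $f_0$ contains a trained linear skip connection.*

Suppose that half of the neurons have rate $\theta$ and half have rate $\gamma\theta$, with $\gamma>1$. The share of the faster half is then

$$\frac1{1+\exp\big((\gamma^2-1)\theta^2k\big)}.$$

When $T_*=\infty$, any imbalance therefore reduces the layer to its slower half in the long run. The size of the imbalance only sets how soon this happens.

### 3.1 Small-Step Dynamics

Let $F\in\mathbb R^n$ be the vector of training residuals, so that $J=\partial_\zeta F$. Let $\Gamma$ be the manifold on which $F=0$ and the full Jacobian $DF$ has rank $n$. Define

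$$q_i=m\|w_i\|^2,\qquad b_i=ma_i,\qquad c_i=\frac{b_i}{q_i},\qquad \nu=\frac{\sigma^2}{2Bn},\qquad S(u,\zeta)=\nu\|\nabla_uh\|_F^2>0.$$

We write $\mathbb E_m$ for the average over neurons and suppress the argument $\zeta$.

Label noise adds $\frac\nu2$ times the squared Frobenius norm of the Jacobian to the decay penalty. By (H1), the gains contribute only a constant to this term. What remains is

$$\Phi=\tfrac12\mathbb E_m[\ell q]+\tfrac12\mathbb E_m\Big[\frac{b^2S(u)}q\Big]+\tfrac{\ell_0}2\|\zeta\|^2+\tfrac\nu2\|J\|_F^2.\tag{3}$$

Consider the gradient flow of $\Phi$ on $\Gamma$ in the original variables $(w,a,\zeta)$, with the gains moving at relative speed $\kappa$. Let $\alpha\in\mathbb R^n$ be the multiplier of the constraint, so that the flow descends $\Phi-\langle\alpha,F\rangle$. Set

$$\tilde h=(h,\sqrt\nu\,\partial_\zeta h),\qquad \tilde y=(y-f_0,\,-\sqrt\nu\,\partial_\zeta f_0),\qquad \beta=(\alpha,\,-\sqrt\nu J),\qquad V(u)=\langle\beta,\tilde h(u)\rangle.$$

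Differentiating (3) gives

$$\begin{aligned}\dot b_i&=\kappa m\,\big(V(u_i)-c_iS(u_i)\big), &\qquad \dot q_i&=2q_i\big(c_i^2S(u_i)-\ell_i\big),\\ \dot u_i&=c_i\nabla V(u_i)-\tfrac12c_i^2\nabla S(u_i), & \dot\zeta&=J^\top\alpha-\partial_\zeta\Phi.\end{aligned}\tag{4}$$

Let $\mathsf P$ project a pair onto its second component. The constraint $F=0$ and the definition of $J$ combine into

$$\mathbb E_m[b\,\tilde h]+\mathsf P\beta=\tilde y.\tag{5}$$

**Lemma 1.** *Fix $m$ and an initial point in $\Gamma$ from which (4) exists on $[0,T]$. As $\eta\to0$, the SGD iterate at step $\lfloor t/\eta^2\rfloor$ converges to the solution of (4) in probability, uniformly in $t\le T$.*

The proof, in Appendix B, adapts the argument of Li, Wang and Arora (2022).

### 3.2 Wide-Layer Dynamics

The first equation in (4) carries a factor $m$, so in a wide layer the gains settle quickly at $b=qV(u)/S(u)$. Substituting this into (5) gives

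$$\beta=\bar\beta:=\Big(\mathbb E_m\Big[\frac{q\,\tilde h\tilde h^\top}S\Big]+\mathsf P\Big)^{-1}\tilde y.\tag{6}$$

The matrix is invertible exactly when the ***feature kernel*** $K=\mathbb E_m[q\,hh^\top/S]$ is.

The ***limiting dynamics*** describe one random neuron $(u,q,\ell)$ drawn from the initial law, together with a deterministic $\zeta$. We replace every $\mathbb E_m$ by an expectation, define $\beta$ by (6), and put $Q=V^2/S$. Then (4) becomes

$$\dot u=\tfrac12\nabla Q(u),\qquad \dot q=2q\,\big(Q(u)-\ell\big),\qquad b=\frac{qV(u)}{S(u)},\qquad\dot\zeta=J^\top\alpha-\partial_\zeta\Phi.\tag{7}$$

While $K\succ0$, the right-hand sides are locally Lipschitz in the supremum norm over initial data. So (7) has a unique maximal solution, and this defines $T_*$.

**Lemma 2.** *Let $T<T_*$. With probability tending to one as $m\to\infty$, the flow (4) exists on $[0,T]$. Let $(\hat u_i,\hat q_i,\hat b_i)$ solve (7) from the initial direction, norm and rate of neuron $i$. For each $t\in(0,T]$,*

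$$\max_i\big(\|u_i-\hat u_i\|+|q_i-\hat q_i|+|b_i-\hat b_i|\big)\to0$$

*in probability, and $\zeta$ and $\beta$ converge to their values in (7).*

The proof is in Appendix C.

### 3.3 Proof of the Exclusion Law

**Part (a):** In (7), the functions $V_t$, $S_t$ and $Q_t$ are deterministic, and the equation for $u$ does not contain $\ell$. So $u(t)$ is a function of $u(0)$ alone. Solving for $q$ gives

$$b(t)=e^{-2\ell t}\cdot q_0\exp\Big(2\int_0^tQ_s(u(s))\,ds\Big)\frac{V_t(u(t))}{S_t(u(t))}.$$

Everything after the first factor is a bounded function of $u(0)$, and hence independent of $\ell$. Therefore

$$\mathbb E\big[|b|\mathbf 1\{\ell\in\mathcal G\}\big]=\pi_{\mathcal G}\,\mathbb E|b|,\qquad \mathbb E\big[b\,h(u,\zeta;x)\mathbf 1\{\ell\in\mathcal G\}\big]=\pi_{\mathcal G}\,\mathbb E\big[b\,h(u,\zeta;x)\big].$$

By Lemmas 1 and 2 and the law of large numbers, the four sums in (a) converge to these four expectations.

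**Part (b):** Since (4) is a gradient flow,

$$\Phi(t)+\int_0^t\|\dot\zeta\|^2\,ds\le\Phi(0)\le C,$$

with $C$ independent of $m$ and $t$. By Lemma 2 and Fatou's lemma, the same bound holds for (7).

The bound confines $\zeta$ to a compact set, on which $S$ is bounded below. It then bounds $\|J\|$, $\mathbb Eq$ and $\mathbb E[b^2/q]$. By Cauchy–Schwarz it also bounds $\mathbb E|b|$.

**Part (c):** Suppose that $T_*<\infty$. The bounds from (b) show that

$$\partial_\zeta\Phi=\ell_0\zeta+\tfrac12\mathbb E\big[b^2\partial_\zeta S/q\big]+\nu\big\langle J,\ \mathbb E[b\,\partial_\zeta^2h]+\partial_\zeta^2f_0\big\rangle$$

is bounded. Hence $J^\top\alpha=\dot\zeta+\partial_\zeta\Phi$ is square integrable on $[0,T_*)$. Since $JJ^\top\succeq cI$, so are $\alpha$ and $\beta$.

It follows that $\|Q_t\|_{C^2(\mathbb U)}$ is integrable in time. The flow $u(0)\mapsto u(t)$ therefore extends to $T_*$ as a homeomorphism of $\mathbb U$. The variable $q$ extends with positive upper and lower bounds, and $\zeta$ has a limit.

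The law of $u(T_*)$ thus has full support, and (H2) gives $K(T_*)\succ0$. The solution continues past $T_*$, a contradiction.

Finally, a linear skip connection adds the Gram matrix of the inputs to $JJ^\top$, which proves the last claim. ∎

**Interpretation:** To leading order, the mean squared angle of one step is $2\eta^2c^2S=2\eta^2Q(u)$, which does not depend on $\ell$. In this limit, extra decay does not make a neuron rotate faster than its neighbours. Its gain shrinks together with its squared norm instead. The layer keeps its rotation balanced by discarding the neurons that were set to deviate.

## 4 The Cost of Imbalanced Rotation

When all neurons are of one type and the layer is infinitely wide, the survivors can do the work of the excluded neurons. Exclusion can be harmful when neurons with different rates see different features. The following model makes the cost exact.

**Setup:** Let $n>d\ge2$. The inputs $x_j\in\mathbb R^d$ are whitened, so that $\frac1n\sum_jx_jx_j^\top=I$. The labels are $y_j=\langle w^*,x_j\rangle$ with $w^*\ne0$. There is no $\zeta$, and $f_0=0$.

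Each neuron has one of two types with equal probability, and a uniformly random initial direction.

- A ***signal neuron*** has $u\in\mathbb S^{d-1}$, computes $\langle u,x\rangle$, and has decay parameter $\ell^{(1)}$.
- A ***memorizing neuron*** has $u\in\mathbb S^{n-1}$ and decay parameter $\ell^{(2)}$. It outputs $\sqrt n\,u_j$ on training example $j$ and zero on new inputs. It models features that identify an example without predicting its label.

Both (H1) and (H2) hold. Let $\gamma=\sqrt{\ell^{(1)}/\ell^{(2)}}$ be the ratio of the two rotation rates.

**Theorem 2 (Cost of imbalance).** *In this model, trained as in §2, there is a function $\pi(t)\in(0,1)$ such that $f(x)\rightsquigarrow\pi(t)\langle w^*,x\rangle$ for every new input $x$ and every time $t>0$. Moreover,*

$$\lim_{t\to\infty}\pi(t)=\begin{cases}1&\text{if } n-1>\gamma^2(d-1),\\ 0&\text{if } n-1<\gamma^2(d-1).\end{cases}$$

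*This holds for all values of $B$, $\sigma$, $\kappa$, $q_0$ and the overall decay strength.*

The balanced network recovers the target from $d+1$ examples. The imbalanced network needs about $\gamma^2d$. With fewer, it ends up predicting zero on new inputs while still fitting the training set.

*Proof.* Lemmas 1 and 2 do not require $\ell$ to be independent of $u$, so it suffices to solve (7).

For type $g\in\{1,2\}$, write $h(u)=\sqrt n\,U_gu$. Here $U_1$ is the data matrix divided by $\sqrt n$, and $U_2=I$. Both have orthonormal columns. The function $S$ is constant on each type:

$$S_1=\nu n(d-1),\qquad S_2=\nu n(n-1).$$

In terms of $\omega=\sqrt q\,u$, the equations for $u$ and $q$ become linear:

$$\dot\omega=\frac n{S_g}(U_g^\top\alpha)(U_g^\top\alpha)^\top\omega-\ell^{(g)}\omega.$$

The multiplier is

$$\alpha=(K_1+K_2)^{-1}y,\qquad K_g=\frac n{S_g}U_g\,\mathbb E\big[\omega\omega^\top\mathbf 1\{\text{type }g\}\big]U_g^\top.$$

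The unit vector $\hat y=y/\|y\|$ lies in the range of both $U_g$. Try $\alpha=\rho(t)\hat y$. Then the component of $\omega$ along $U_g^\top\hat y$ grows at rate $n\rho^2/S_g-\ell^{(g)}$, and the other components decay at rate $\ell^{(g)}$.

The initial law is isotropic, so $\hat y$ remains an eigenvector of each $K_g$. Call its eigenvalue $\mu_g$. The guess solves (7) provided that

$$\dot\mu_g=2\mu_g\Big(\frac{n\rho^2}{S_g}-\ell^{(g)}\Big),\qquad\rho=\frac{\|y\|}{\mu_1+\mu_2}.$$

Both $\mu_g$ grow when their sum is small, and both shrink when it is large. So the sum stays in a compact subset of $(0,\infty)$, and $\rho$ is bounded. Then $K_2\succ0$ at all times. By uniqueness this is the solution of (7), and $T_*=\infty$.

The signal neurons output $K_1\alpha=\pi y$ on the training set, where $\pi=\mu_1/(\mu_1+\mu_2)$. Since $U_1$ is injective, they compute the function $\pi\langle w^*,x\rangle$.

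Finally,

$$\frac d{dt}\big(S_1\log\mu_1-S_2\log\mu_2\big)=2\nu n\,\ell^{(2)}\big[(n-1)-\gamma^2(d-1)\big].$$

Both $\mu_g$ are bounded above. A positive right side therefore forces $\mu_2\to0$, and a negative one forces $\mu_1\to0$. ∎

## 5 A Rotation Budget at Finite Width and Step Size

Minimizing the first two terms of (3) over the norms leaves $\sum_i\sqrt{\ell_iS(u_i)}\,|a_i|$. Each neuron thus pays for its gain at a price proportional to its rotation rate. We now show that this price appears in the training error with no limits and no added noise. This section uses its own setting.

**Setup:** The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S^{d-1}$, and

$$f(x)=\sum_{i=1}^ma_i\max\{\langle u_i,x\rangle,0\}.$$

We train on the absolute loss with batches of $B$ examples drawn with replacement. The slope of the loss at zero is taken to be $1$, and that of the ReLU to be $0$.

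The gains follow SGD with learning rate $\eta_a\ge0$. With $g_i$ the batch gradient, the weights follow

$$w_i\leftarrow(1-\eta\lambda_i)w_i-\eta_ig_i,\qquad\eta_i=\min\Big\{\eta,\ \frac{B\|w_i\|^2}{\sqrt d\,|a_i|}\Big\}.$$

The cap acts only when the typical angular step of a neuron would exceed the order $\sqrt{B/d}$.

Let $R_k$ be the root mean square training error at step $k$. A bar denotes the average over the steps $k<N$ and the expectation over batches. Define

$$\mathcal E=\overline R+\frac{m\eta_a}B+\frac1N\Big(\frac dB\,\mathbb ER_N+\frac1\eta\sum_i\|w_i(0)\|^2\Big).$$

This is the mean training error, plus a term that is small for slow gains, plus a transient term.

**Theorem 3 (Rotation budget).** *There is a universal constant $C$ with the following property. Let $d\ge CB$ and $n\ge Cd^2\log d$. With probability at least $1-4e^{-d}$ over the inputs,*

$$\overline{\textstyle\sum_i\theta_i|a_i|}\ \le\ C\sqrt B\ \mathcal E$$

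*for all labels, all widths, all initializations with $w_i\neq0$, all $N\ge1$ and all rates with $0<\eta\lambda_i\le B/d$.*

**Corollary 4.** *In the setting and on the event of Theorem 3:*

*(a) The neurons with $\theta_i\ge\theta$ contribute at most $C\,\mathcal E\sqrt{B/d}\,/\,\theta$ to the output, in root mean square over the training set and on average over time.*

*(b) Suppose that the pairs $(x_j,y_j)$ are i.i.d. with $|y_j|\le1$, and let $\tau=B/(n\eta\min_i\lambda_i)$. Except with a further probability $\delta$, the mean absolute errors satisfy*

$$\overline{\mathrm{test}}\le\overline{\mathrm{train}}+C\sqrt{\log(2/\delta)}\,\big(\sqrt\tau\,\mathcal E+n^{-1/2}\big).$$

Both are proved in Appendix D. The guarantee in (b) depends on the slowest rate. Making any other neuron faster leaves $\tau$ unchanged and tightens the limit on what that neuron can contribute.

## 6 Discussion & Conclusion

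We have shown that, in the settings above, a rotation rate acts as a price on a neuron's gain. Unequal prices make training abandon the more expensive neurons, even when they carry the only useful features. This offers an explanation for two observations of Kosson et al. (2024): an imbalanced network resembles a narrower one, and rescaling all rates together does not repair it.

Their experiment is not itself covered by our theorems. It uses an Adam-based optimizer with forced rotation in every layer, and we treat neither Adam nor momentum. Our results have three further limits:

- Theorem 1 concerns the last hidden layer and gives no convergence rates for its two limits.
- Theorem 2 describes the long run, and early stopping may avoid its failure.
- Theorem 3 does not assert that the training error becomes small.

Theorem 1 also makes a prediction that can be tested beyond these settings. If two random halves of a layer receive different decays, the logarithm of the ratio of their total gains should change by $2\eta\,\Delta\lambda$ per step.

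## Appendix A: Expanded Related Work

**Equilibrium and Balance:** Wan et al. (2021) derive the equilibrium angular update of SGD. Kosson et al. (2024) extend it to other optimizers and to individual neurons, and raise the question studied here. Wen et al. (2026) and Hägele et al. (2026) design optimizers that control the rotation directly.

Sager et al. (2026) study a per-neuron condition for which units survive training. They report that under Adam with $\ell_2$-regularization, balancing each unit's decay against its gradient leaves far fewer units unused. We know of no earlier exact law for the competition between scale-invariant neurons with different rates.

**Implicit Regularization:** Blanc et al. (2020) and Damian et al. (2021) show that label noise penalizes the trace of the Hessian. Li, Wang and Arora (2022), building on Katzenberger (1991), derive the resulting flow on the manifold of minimizers. Li, Wang and Yu (2022) add normalization and a common weight decay. Lemma 1 belongs to this line of work, and we claim no novelty for it.

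Lyu et al. (2022) derive a sharpness-reducing flow for full-batch training of scale-invariant losses. The normalization in (H1) resembles the simplified batch normalization of Wen et al. (2023).

**Wide Networks and Competition:** The system (7) is a gradient flow of positions and masses, of the kind studied by Chizat (2022). Eliminating a fast output layer appears in Marion and Berthier (2023) and Barboni et al. (2025). Writing an $\ell_1$ norm as a minimum of quadratic penalties is classical (Grandvalet, 1998). In our setting the mass is a norm on which the function does not depend, and the penalty on the gains comes from noise.

The last step of Theorem 2 is Volterra's (1928) argument for competitive exclusion. Dockery et al. (1998) study an ecological analogue in which the slower disperser wins.

**Stability and Capacity:** The closest predecessor of Theorem 3 is Wu and Su (2023), who bound the path norm of linearly stable interpolating minima of unnormalized two-layer ReLU networks. Theorem 3 concerns the trajectory of a scale-invariant network, assumes no convergence, and resolves the rate of each neuron.

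Its proof uses a stationarity argument in the spirit of Yaida (2019) and a concentration property like that of Hand and Voroninski (2018). The quantity $\tau$ in Corollary 4 is the decay timescale in epochs of Wang and Aitchison (2025).

## Appendix B: The Small-Step Limit

We prove Lemma 1. Write $a=\sqrt\kappa\,\tilde a$, so that all parameters $z=(w,\tilde a,\zeta)$ have learning rate $\eta$. Let $L=\|F\|^2/(2n)$.

On $\Gamma$ we have $\nabla^2L=DF^\top DF/n$, and the stochastic gradient has covariance $(\sigma^2/B)\nabla^2L$. Up to a constant, $\Phi$ equals the decay penalty plus $\frac{\sigma^2}{4B}\operatorname{tr}\nabla^2L$ there.

Let $\Pi(z)$ be the limit of the gradient flow of $L$ started at $z$. We use the following facts from Li, Wang and Arora (2022, Section 4 and Corollary 5.2):

- $\Pi$ is $C^2$ near $\Gamma$, and $D\Pi\,\nabla L=0$ there.
- On $\Gamma$, $D\Pi$ is the orthogonal projection onto the tangent space.
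- On $\Gamma$, $D^2\Pi[\nabla^2L]=-\frac12D\Pi\,\nabla\operatorname{tr}\nabla^2L$.

Stop the iterates when they leave a small compact neighbourhood of the limiting path on which $DF\,DF^\top\succeq cI$. All estimates below are up to this stopping time.

**The Residual Stays Small:** One step gives

$$F_{k+1}=F_k-\frac\eta nDF\,DF^\top F_k+\eta\xi_k+O(\eta^2),$$

where $\xi_k$ is bounded and has conditional mean zero. Taylor expansion and Young's inequality give

$$\mathbb E_k\|F_{k+1}\|^6\le(1-c\eta)\|F_k\|^6+C\eta^2\|F_k\|^4+C\eta^6\le(1-c\eta/2)\|F_k\|^6+C'\eta^4.$$

Since $F_0=0$, we get $\mathbb E\|F_k\|^6=O(\eta^3)$. Summing over $T/\eta^2$ steps shows that $\max_k\|F_k\|\to0$ in probability. Hence also $\max_k\|z_k-\Pi(z_k)\|\to0$.

**The Projection Follows the Flow:** Expand $\Pi(z_{k+1})-\Pi(z_k)$ to second order. By the facts above, its conditional mean is

$$-\eta^2\big(\nabla_\Gamma\Phi(\Pi(z_k))+o(1)\big),$$

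uniformly as $\|F_k\|+\eta\to0$.

The stochastic gradient is $DF^\top$ applied to a bounded vector, and $D\Pi\,DF^\top$ vanishes on $\Gamma$. So the increment itself is $O(\eta\|F_k\|+\eta^2)$. Its martingale part therefore has total variance $O(\eta)$ over $T/\eta^2$ steps.

Doob's and Gronwall's inequalities show that $\Pi(z_k)$ converges uniformly to the flow, in probability. In particular, the probability of stopping before time $T$ tends to zero. ∎

## Appendix C: The Wide Limit

We prove Lemma 2. Choose $C_0$ so that the solution of (7) satisfies $2/C_0\le q\le C_0/2$, $\|\zeta\|\le C_0/2$ and $K\succeq(2/C_0)I$ on $[0,T]$.

Follow (4) until one of the conditions

$$1/C_0\le q_i\le C_0,\qquad\|\zeta\|\le C_0,\qquad K\succeq I/C_0,\qquad|b_i|\le M\tag{8}$$

fails, where $M>M_0$ is chosen below. The conditions hold initially with probability tending to one. They confine the flow to a compact subset of $\Gamma$, so it exists until then.

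The constants $c$ and $C$ below depend on neither $m$ nor $M$. The constant $C_M$ may depend on $M$.

**The Gains Settle:** With $\bar\beta$ from (6), define

$$\bar b_i=\frac{q_i\langle\bar\beta,\tilde h_i\rangle}{S_i},\qquad\delta_i=b_i-\bar b_i,\qquad\Delta=\beta-\bar\beta,\qquad\|\delta\|_2^2=\mathbb E_m[\delta^2].$$

Under (8), $\|\bar\beta\|$ and $|\bar b_i|$ are at most $C$. Equations (4)–(6) give

$$\mathbb E_m[\delta\tilde h]=-\mathsf P\Delta,\qquad\dot\delta_i=\kappa m\Big(\langle\Delta,\tilde h_i\rangle-\frac{S_i}{q_i}\delta_i\Big)-\dot{\bar b}_i.\tag{9}$$

By (4), the velocities of $u_i$, $q_i$ and $\zeta$ are at most $C_M(1+\|\Delta\|)$. The same then holds for $\bar b_i$ and $h_i$.

The first identity in (9) gives $\|\mathsf P\Delta\|\le C\|\delta\|_2$ and $\mathbb E_m[\delta h]=0$. Differentiating the latter gives

$$\mathbb E_m\big[h\langle\Delta,\tilde h\rangle\big]=\mathbb E_m\Big[\frac{S\delta}qh\Big]+\frac1{\kappa m}\mathbb E_m\big[\dot{\bar b}\,h-\delta\dot h\big].$$

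Since $\mathbb E_m[hh^\top]\succeq cI$, this bounds the first component of $\Delta$. For large $m$ we obtain

$$\|\Delta\|\le C\|\delta\|_2+C_M/m.$$

In particular, $|\dot{\bar b}_i|\le C_M$.

Next, $\mathbb E_m[\delta\langle\Delta,\tilde h\rangle]=-\|\mathsf P\Delta\|^2\le0$. The second identity in (9) therefore gives, almost everywhere,

$$\frac d{dt}\|\delta\|_2\le-cm\|\delta\|_2+C_M,\qquad\frac d{dt}|\delta_i|\le-cm|\delta_i|+Cm\|\delta\|_2+C_M.$$

Initially $|\delta_i|\le C$. Integrating the two inequalities in turn, and decreasing $c$, yields

$$\max_i|\delta_i|+\|\Delta\|\le Ce^{-cmt}+C_M/m.\tag{10}$$

Now fix $M>2C+1$. For large $m$, the last condition in (8) cannot be the first to fail.

**The Averages Converge:** By (10), the variables $(u_i,q_i,\zeta)$ satisfy (7) with empirical averages, up to errors whose time integrals are $O(1/m)$ uniformly in $i$.

Under (8), the right-hand sides are Lipschitz functions of the neuron's own state, of $\zeta$, and of finitely many averages of smooth functions of $(u,q,\zeta)$.

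The copies $(\hat u_i,\hat q_i)$ are i.i.d. and bounded. Their empirical averages therefore differ from the expectations by $O(m^{-1/2})$ in mean, at each time. Gronwall's inequality shows that

$$\max_i\big(\|u_i-\hat u_i\|+|q_i-\hat q_i|\big)$$

and the error in $\zeta$ tend to zero in probability, uniformly until (8) fails.

The limit satisfies the first three conditions of (8) with a margin. So with probability tending to one, none of them fails before time $T$. Convergence of $b_i$ and $\beta$ at each $t>0$ follows from (10). ∎

## Appendix D: The Rotation Budget

We prove Theorem 3 and Corollary 4. Put $\chi=\sqrt{B/d}$, which we may take smaller than any fixed constant.

### D.1 A Property of the Inputs

Define

$$M(u)=\frac dn\sum_j\mathbf 1\{\langle u,x_j\rangle>0\}\,x_jx_j^\top,\qquad\Sigma=\frac1n\sum_jx_jx_j^\top.$$

We show that with probability at least $1-4e^{-d}$,

$$\|M(u)-\tfrac12I\|\le d^{-1/2}\quad\text{for all }u\ne0,\qquad\Sigma\preceq\tfrac2dI.\tag{11}$$

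Almost surely, any $d$ inputs are linearly independent. A small change of $u$ can then move all inputs orthogonal to $u$ to the negative side without changing $M(u)$. So we may assume that no input is orthogonal to $u$. In that case

$$M(u)=\frac d2\Sigma+\frac d{2n}\sum_j\operatorname{sign}\langle u,x_j\rangle\,x_jx_j^\top.$$

With probability at least $1-2e^{-d}$, we have $\|d\Sigma-I\|\le C\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.6.1).

For the second term, take a $1/4$-net of the sphere with at most $9^d$ points $v$, and put $Z_j=d\langle v,x_j\rangle^2$. The function $(\sum_jZ_j^2)^{1/4}$ is $\sqrt d$-Lipschitz in the inputs and has mean at most $(3n)^{1/4}$. By concentration on products of spheres (Ledoux, 2001), it exceeds its mean by $s$ with probability at most $e^{-cs^2}$. Since $n\ge d^2$, we get $\sum_jZ_j^2\le Cn$ on the whole net, with probability at least $1-e^{-d}$.

Multiplying the inputs by independent random signs preserves their law, and multiplies the summands of the second term by those signs. Given the inputs, there are at most $n^d$ sign patterns as $u$ varies. Hoeffding's inequality and a union bound over patterns and net points bound the norm of the second term by $C\sqrt{d\log n/n}$, with probability at least $1-e^{-d}$. The assumption on $n$ now gives (11).

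### D.2 One Step

Fix inputs satisfying (11) and condition on the past. Let $s_l=\pm1$ be the loss slopes on the batch $x_{(1)},\dots,x_{(B)}$, and let $P_i^\perp=I-u_iu_i^\top$. Define

$$G_i=\frac1{\sqrt B}\sum_ls_l\mathbf 1\{\langle u_i,x_{(l)}\rangle>0\}P_i^\perp x_{(l)},\qquad Y=\frac1{\sqrt B}\sum_ls_lx_{(l)}.$$

Write

$$p_i=\|w_i\|^2,\qquad\epsilon_i=\eta\lambda_i\le\chi^2,\qquad r_i=\frac{\eta_i|a_i|}{\sqrt B\,p_i}\le\chi.$$

The number $r_i$ is determined by the past, and the update reads

$$w_i'=\|w_i\|\big((1-\epsilon_i)u_i-\operatorname{sign}(a_i)\,r_iG_i\big).\tag{12}$$

The summands of $G_i$, and those of $Y$, are i.i.d. with norm at most one. By (11), each has second moment at most $2/d$ in every direction, so its mean has norm at most $\sqrt{2/d}$. Expanding the sums gives, for every unit vector $v$,

$$\mathbb E\langle v,G_i\rangle^2\le2\chi^2,\qquad\mathbb E\|G_i\|^2\le2,\qquad\mathbb E\|Y\|^2\le2,\qquad\mathbb E\|Y\|^4\le C.\tag{13}$$

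Similarly,

$$\mathbb E\langle Y,G_i\rangle\ge\frac{\operatorname{tr}M(u_i)-u_i^\top M(u_i)u_i}d-2\chi^2\ge\frac14.\tag{14}$$

### D.3 Weight Decay Forces Rotation

We drop the index $i$. Since $G\perp u$ and $pr\le\eta|a|/\sqrt B$, equation (12) gives

$$\mathbb Ep'\le(1-\epsilon)p+\frac{2\eta}{\sqrt B}|a|r.$$

Summing over steps,

$$\epsilon\,\overline p\le\frac{p(0)}N+\frac{2\eta}{\sqrt B}\,\overline{|a|r}.$$

At every step we also have

$$\sqrt\epsilon\,|a|\le|a|r+\frac{\sqrt B\,\epsilon p}\eta.$$

This is clear if $r\ge\sqrt\epsilon$. Otherwise $r<\chi$, so the cap is inactive and $|a|=\sqrt B\,pr/\eta\le\sqrt{B\epsilon}\,p/\eta$.

Let $A=\sum_i|a_i|r_i$. Combining the last two displays and summing over neurons gives

$$\overline{\textstyle\sum_i\sqrt{\epsilon_i}\,|a_i|}\le3\overline A+\frac{\sqrt B}{\eta N}\sum_ip_i(0).\tag{15}$$

### D.4 Rotation Forces Training Error

We track the correlation of the residual with the inputs:

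$$e=\frac dn\sum_j\big(f(x_j)-y_j\big)x_j=\sum_ia_i\psi(u_i)-\text{const},\qquad\psi(u)=M(u)u.$$

By (11), $\|e\|\le\sqrt{2d}\,R$, and $\|\psi\|\le1$ on the sphere. The map $\psi$ is continuous and piecewise linear with derivative $M$, so

$$\|\psi(u')-\psi(u)-\tfrac12(u'-u)\|\le\chi\|u'-u\|.$$

Normalizing (12) gives $\|u_i'-u_i\|\le2r_i\|G_i\|$ and

$$\|u_i'-u_i+\operatorname{sign}(a_i)r_iG_i\|\le C\chi r_i\big(\|G_i\|+\|G_i\|^2\big).$$

Hence $e'=e+D_0+D_1+D_2$, where

$$D_0=-\frac12\sum_i|a_i|r_iG_i,\qquad\mathbb E\|D_1\|\le C\chi A,\qquad D_2=\sum_i(a_i'-a_i)\psi(u_i').$$

By (11), $\mathbb E\|D_2\|\le m\eta_a\sqrt{2/d}$.

By (14), the contributions of the neurons to $D_0$ cannot cancel. By (13), $D_0$ is nearly orthogonal to any fixed direction. We now show that such a step lengthens $e$ unless $e$ is already long.

Let $v=e/\|e\|$, or any unit vector if $e=0$. Let $H=2\|e\|+\|D_0\|$, and read $0/0$ as $0$. For every $\xi>0$,

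$$\begin{aligned}\|e+D_0\|-\|e\|&=\frac{2\langle e,D_0\rangle+\|D_0\|^2}{\|e+D_0\|+\|e\|}\\ &\ge-2|\langle v,D_0\rangle|+\frac{\|D_0\|^2}H\\ &\ge-2|\langle v,D_0\rangle|-2\xi\langle Y,D_0\rangle-\xi^2H\|Y\|^2.\end{aligned}$$

The last line uses $\|D_0+\xi HY\|^2\ge0$. Taking conditional expectations with (13) and (14) gives

$$\mathbb E\|e'\|-\|e\|\ge\Big(\frac\xi4-C\chi-C\xi^2\Big)A-4\xi^2\|e\|-m\eta_a\sqrt{2/d}.$$

Take $\xi$ to be a large constant multiple of $\chi$. For small $\chi$, the bracket is then at least $\chi$. Summing over steps and using $\|e\|\le\sqrt{2d}\,R$ yields

$$\overline A\le C\sqrt B\Big(\overline R+\frac{m\eta_a}B+\frac{d\,\mathbb ER_N}{BN}\Big).$$

Together with (15) and $\theta_i=\sqrt{2\epsilon_i}$, this proves Theorem 3. ∎

### D.5 Proof of Corollary 4

**Part (a):** By (11), each ReLU feature has root mean square at most $\sqrt{2/d}$ on the training set. By Theorem 3, the absolute gains of the neurons with $\theta_i\ge\theta$ sum to at most $C\sqrt B\,\mathcal E/\theta$ on average. The triangle inequality gives the claim.

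**Part (b):** The function $(f(x)-y)/(1+\|a\|_1)$ lies in the absolutely convex hull of $y$ and the functions $\max\{\langle u,x\rangle,0\}$. This class is bounded by one and has Rademacher complexity at most $C/\sqrt n$. By contraction, the same holds for its absolute values.

The standard uniform bound (Bartlett and Mendelson, 2002) then gives, with probability at least $1-\delta$ and for all networks at once,

$$\mathrm{test}-\mathrm{train}\le C(1+\|a\|_1)\sqrt{\log(2/\delta)/n}.$$

Theorem 3 gives $\overline{\|a\|_1}\le C\sqrt{n\tau}\,\mathcal E$, which completes the proof. ∎
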